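\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nt}{\mathcal{N}_t}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\rh}{\hat r}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\allowdisplaybreaks

\title{Sampled Softmax with Arbitrary Features:\\ The Trade-off Between Features and Negatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

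\begin{abstract}
Kernel-based sampled softmax draws $m$ negative classes with probabilities proportional to a linear function of $D$ input features, at a cost proportional to $mD$. Rawat et al.\ (2019) bounded its gradient bias and proposed Random Fourier Features to make it small. We ask how much \emph{any} choice of features can achieve. First, on every model, a kernel-based sampler is a noisy version of an input-independent weighted set of $mD$ negatives, which has no larger loss bias at any input. Second, consider unit-norm embeddings of unrestricted dimension, logits with class offsets, and inverse temperature $\tau\ge1$, and suppose $\delta=e^\tau/(mD)\le1$. Over all kernel-based samplers, including those whose draws are coordinated by a random seed, the minimax bias is $\Theta(\delta^2)$ for the loss and $\Theta(\tau\delta^2)$ for the gradient with respect to the embeddings. For the gradient with respect to the logits, in the $\ell_1$ norm, three exponents appear. With i.i.d.\ negatives the worst-case bias is $\Omega(\delta)$, whatever the features. With coordinated draws, the minimax bias is $\Theta(\delta^{3/2})$ for $D=1$, and lies between $\Omega(\delta^2)$ and $O((1+e^\tau/D)\delta^2)$ for $D\ge2$. All constants are absolute. The upper bounds do not account for the cost of constructing the sampler.
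\end{abstract}

\section{Introduction}

A softmax classifier over $n$ classes compares an input embedding $\bh\in\R^d$ with class embeddings $\bc_1,\dots,\bc_n\in\R^d$. Its logits and class probabilities are
\begin{equation}
o_i=\tau\,\bh^T\bc_i+b_i,\qquad p_i=e^{o_i}/Z,\qquad Z=\textstyle\sum_i e^{o_i}.
\end{equation}
Throughout, the embeddings are unit vectors and $\tau\ge1$. We call the model \emph{plain} if all the offsets $b_i$ are zero. For a true class $t$, the loss is $\Lc=-o_t+\log Z$, and the classes in $\Nt=[n]\setminus\{t\}$ are the \emph{negatives}. Since $Z$ involves every class, models with large $n$ are often trained with an estimate of it.

\subsection{Sampled softmax}

Sampled softmax~\cite{BS08} uses sparse random weights $\xi_i\ge0$ with $\E\xi_i=1$ and $\xi_t=1$, and sets
\begin{equation}
Z'=\textstyle\sum_i\xi_ie^{o_i},\qquad p_i'=\xi_ie^{o_i}/Z',\qquad \Lc'=-o_t+\log Z'.
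\end{equation}
In the usual version, $m$ negatives are drawn independently from a distribution $q$, and each draw of $i$ adds $1/(mq_i)$ to $\xi_i$. The weights are held fixed when differentiating. The bias of the loss and the bias of the gradient with respect to the logits are therefore
\begin{equation}
\Delta=\Lc-\E\Lc'\ge0,\qquad \beta=\E p'-p\in\R^n.
\end{equation}
Two norms of $\beta$ are relevant. The Euclidean norm of the gradient bias with respect to $(\bh,\bc_1,\dots,\bc_n)$ is $\tau\|\beta\|_{\rm emb}$, where
\[
\|\beta\|_{\rm emb}^2=\Big\|\sum_i\beta_i\bc_i\Big\|^2+\sum_i\beta_i^2 .
\]
For a general parameter $\theta$ with $|\partial o_i/\partial\theta|\le1$, the largest possible bias is $\|\beta\|_1$. Both norms are at least $|\beta_t|$.

Blanc and Rendle~\cite{BR18} showed that if $q_i\propto\phi(\bh)^T\phi(\bc_i)$ with $\phi$ taking values in $\R^D$, then a tree of partial sums produces $m$ negatives in time $O(mD\log n)$. Rawat, Chen, Yu, Suresh and Kumar~\cite{RCY19} gave bounds of order $1/m$ on the bias for parameters with bounded logit derivatives. They then proposed RF-softmax, which takes $\phi$ to be Random Fourier Features~\cite{RR07}. Their guarantee that $q$ is close to the softmax distribution requires $D$ to be at least of order $de^{4\tau}$. These are upper bounds, and they leave open what better features, or better use of the same budget $mD$, could achieve.

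The order $1/m$ is familiar from self-normalized importance sampling~\cite{APSS17}, and it also appears in the recent analysis of the loss by Pu, Lian and Chen~\cite{PLC26}. It can be reduced by changing the estimator~\cite{CST22}. Here we keep the loss $\Lc'$ and change only the sampler.

The closest bounds with exponential dependence on $\tau$ concern attention coresets. Liberty, Andoni and Kleiner~\cite{LAK26} and Cohen~\cite{Coh26} find $M$ keys that reproduce softmax averages for all queries, with error about $\sqrt d\,e^{\tau R}/M$. Here $R\le2$ is the radius of the centered keys. Chen et al.~\cite{CFI26} treat the streaming problem. The lower bounds in these works concern the error of a single input-independent summary. They do not bound the bias of a random one, which can be much smaller, and they do not cover samplers that look at the input.

\subsection{Our contributions}

Let $\delta=e^\tau/(mD)$, and assume $\delta\le1$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

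\medskip\noindent\textbf{Reduction.}
For every model and every kernel-based sampler, we construct input-independent weights on $mD$ negatives that are a conditional expectation of the sampler's weights (Theorem~\ref{thm:reduce}). At every input, they have no larger variance of $Z'$, loss bias, or bias on the true logit.

\medskip\noindent\textbf{Lower bounds.}
On a suitable plain model, every kernel-based sampler has loss bias $\Omega(\delta^2)$, and every input-independent sampler has $\|\beta\|_1=\Omega(\delta^{3/2})$ (Theorem~\ref{thm:lower}). If the true class may have an offset, every kernel-based sampler has worst-case gradient bias $\Omega(\delta^2)$. This rises to $\Omega(\delta)$ for i.i.d.\ negatives (Theorem~\ref{thm:iid}). The features may be signed, random, or fitted to the model.

\medskip\noindent\textbf{Matching samplers.}
All three exponents are attained (Theorem~\ref{thm:upper} and Table~\ref{tab}). For the loss and the embedding gradient, only the product $mD$ matters. The $\ell_1$ norm behaves differently: at fixed $\tau$, the optimal rate changes from $m^{-3/2}$ to $m^{-2}$ when $D$ goes from $1$ to $2$.

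\section{Bias of kernel-based sampling}

\subsection{Kernel-based samplers}

We allow different features for each draw, and we let a common seed coordinate the draws. An \emph{$(m,D)$-sampler} may depend on the model and on $t$ in any way. It first draws a seed $\omega$ whose law does not depend on $\bh$. For each $j\in[m]$, the seed measurably specifies input features $\phi_j(\bh)\in\R^D$, class features $\psi_{ji}\in\R^D$, and coefficients $u_{ji}\ge0$. We require that $\E\sum_ju_{ji}=1$ for $i\in\Nt$. We also require that, for each $\bh$,
\begin{equation}\label{eq:q}
q_j(i\mid\bh)=\frac{\phi_j(\bh)^T\psi_{ji}}{\sum_{k}\phi_j(\bh)^T\psi_{jk}}
\end{equation}
is a probability distribution on $[n]$ that is positive wherever $u_{ji}>0$. Given $\omega$, the sampler draws $s_j\sim q_j(\cdot\mid\bh)$ independently. It sets $\xi_t=1$ and
\begin{equation}
\xi_i=\sum_{j:\,s_j=i}\frac{u_{ji}}{q_j(i\mid\bh)},\qquad i\in\Nt .
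\end{equation}

We call the sampler \emph{i.i.d.}\ if all draws use the same features and $u_{ji}=1/m$ on $\Nt$. Quadratic-softmax~\cite{BR18} is of this kind. So is RF-softmax, with the random frequencies as the seed, conditioned on its kernel estimates being positive.

A \emph{design of size $M$} is a random weight vector $\xi\ge0$ whose law does not depend on $\bh$, with $\E\xi_i=1$, $\xi_t=1$, and at most $M$ negatives of nonzero weight. Designs of size $M$ are the same as $(M,1)$-samplers: for $D=1$ the input cancels in \eqref{eq:q}, and each $q_j$ may be a point mass.

\subsection{Removing the features}

\begin{theorem}\label{thm:reduce}
For every model and every $(m,D)$-sampler, there is a design $\bar\xi$ of size $mD$ with the following property. For each input $\bh$, the sampler's weights $\xi$ can be coupled with $\bar\xi$ so that $\E[\xi\mid\bar\xi]=\bar\xi$. In particular, at each input, $\Var(Z')$, $\Delta$ and $\beta_t$ are no larger for the design than for the sampler.
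\end{theorem}

Appendix~\ref{app:reduce} contains the proof. Its geometric step is known: a channel of linear dimension $D$ is a mixture of channels with $D$ outputs. See Frenkel~\cite[Proposition~1.1 and Theorem~1.2]{Fre21}, who traces the argument to~\cite{DBT17}. The same pivoting underlies the cube method in survey sampling~\cite{DT04}. We use it to split each draw into an input-independent choice of $D$ candidates and a choice among them, and then average out the second choice.

The design also inherits the gradient guarantee that a good kernel provides. Let $r_i=p_i/(1-p_t)$ be the softmax distribution restricted to $\Nt$.

\begin{cor}\label{cor:chi}
For an i.i.d.\ sampler, let $\chi^2=\E_\omega\sum_{i\in\Nt}r_i^2/q(i\mid\bh)-1$. The design of Theorem~\ref{thm:reduce} satisfies $\|\beta\|_1\le(\chi+4\chi^2)/m$ at the input $\bh$.
\end{cor}

\begin{remark}
If the sampler ignores the label, and draws of $t$ are simply discarded, then the same is true of the design. One draw of the design then serves a whole batch, at a cost of $O(mDd)$ per input, compared with $O(mD\log n)$ for sampling from the tree.
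\end{remark}

\subsection{Worst-case bias}

By Theorem~\ref{thm:reduce}, a lower bound on $\Delta$ or $\beta_t$ for designs holds for all kernel-based samplers.

\begin{theorem}\label{thm:lower}
Let $M\ge e^\tau$ be an integer and $\delta=e^\tau/M$. There are a plain model with $n=O(M)$ and $d=O(\tau^2+1/\delta)$, and a label $t$, such that:
\begin{enumerate}
\item[(a)] every $(m,D)$-sampler with $mD\le M$ has $\Delta=\Omega(\delta^2)$ at some input;
\item[(b)] every design of size $M$ has $\|\beta\|_1=\Omega(\delta^{3/2})$ at some input;
\item[(c)] after the single offset $b_t$ is set to a suitable value, every $(m,D)$-sampler with $mD\le M$ has $\beta_t=\Omega(\delta^2)$ at some input.
\end{enumerate}
\end{theorem}

In the model, built in Appendix~\ref{app:lower}, about $e^\tau$ clusters each contain $k\asymp1/\delta$ classes. A design misses half of a typical cluster. An input aimed at that cluster can move each of its logits by $\pm k^{-1/2}$. Comparing such an input with its mirror image reveals a squared error of order $k^{-2}$. The test vector that detects this error has entries of order $k^{-1/2}$, which gives the exponent $3/2$.

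Independent draws from a single kernel face a stronger limit.

\begin{theorem}\label{thm:iid}
Let $\delta=e^\tau/(mD)\le1$. There are a model with $n,d=O(e^\tau+D)$, and a label $t$, such that $b_t$ is the only nonzero offset and every i.i.d.\ $(m,D)$-sampler has $\beta_t=\Omega(\delta)$ at some input. If $D\le e^\tau$, and the features of the inputs and the negatives are chosen independently of $\bc_t$, the same bound holds in a plain model for some choice of $\bc_t$.
\end{theorem}

See Appendix~\ref{app:iid} for the proof. An offset on the true class stays within the scope of the bias analysis in~\cite{RCY19}, which allows arbitrary logits and samples only from $\Nt$.

\section{Balanced sampling}

We now match these bounds. The construction draws a balanced pool of $M=mD$ negatives from one fixed distribution, and uses the features only to choose within the pool.

\subsection{A fixed proposal}

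Extend $r=r(\bh)$ to all $\bh\in\R^d$ by the same formula, and define
\begin{equation}\label{eq:anchor}
\bh_0=\arg\min_{\bh\in\R^d}\Big\{\log\sum_{i\in\Nt}e^{\tau\bh^T\bc_i+b_i}+\frac\tau2\|\bh\|^2\Big\},\qquad \pi=r(\bh_0).
\end{equation}
The objective is strongly convex. In a plain model whose negatives have mean zero, $\pi$ is uniform.

\begin{lemma}\label{lem:anchor}
There are unit vectors $\bz_i$, $i\in\Nt$, in a Hilbert space with the following property. For a unit input $\bh$, let $w_i=r_i/\pi_i$ and $\kappa=\mathrm{KL}(\pi\|r)\ge0$. Then $w_i=\langle\ba,\bz_i\rangle$ for some $\ba$ with $\|\ba\|\le e^{\tau-\kappa}$. In particular, $w_i\le e^\tau$.
\end{lemma}

Recentering the embeddings is standard for attention coresets~\cite{LAK26,Coh26,CFI26}, but centering at the ordinary mean can double the radius. The choice \eqref{eq:anchor} avoids this loss.

\subsection{The samplers}\label{sec:samplers}

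Attach to each negative the vector $\by_i=(\bz_i,\ \bz_i\otimes\bc_i,\ \bc_i,\ \be_i)$, where $\be_i$ is a standard basis vector. Draw a large sample from $\pi$ and halve it repeatedly, balancing the $\by_i$ with the Gram--Schmidt walk~\cite{BDGL19}, until a \emph{pool} $i_1,\dots,i_M$ remains. This halving scheme is standard for kernel coresets~\cite{PT20,DM24}, and tensor features are used in the same way in~\cite{LAK26,Coh26}. Lemma~\ref{lem:halve} gives the details.

The \emph{pool design} adds $1/(M\pi_i)$ to $\xi_i$ for each occurrence of $i$ in the pool. To obtain an $(m,D)$-sampler, split the $M$ positions uniformly at random into $m$ groups of size $D$. The pool and the partition form the seed. Let $u_{ji}$ be the weight that group $j$ contributes to class $i$, and draw one position from each group. Any input-dependent distribution on at most $D$ classes has the form \eqref{eq:q}, with basis vectors as the features of these classes and zero for the others.

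The \emph{basic sampler} picks position $\ell$ within its group with probability proportional to $w_{i_\ell}$. The \emph{corrected sampler}, defined in Appendix~\ref{app:upper}, perturbs these probabilities. The perturbation creates a small bias of its own, which is chosen to cancel the leading bias of the pool.

\subsection{Analysis and discussions}

\begin{theorem}\label{thm:upper}
Fix any model and label, and let $M=mD$ and $\delta=e^\tau/M\le1$. At every input:
\begin{enumerate}
\item[(a)] $M$ i.i.d.\ draws from $\pi$ give $\|\beta\|_1\le4\delta$;
\item[(b)] the basic $(m,D)$-sampler gives $\Delta=O(\delta^2)$, $\|\beta\|_{\rm emb}=O(\delta^2)$ and $\|\beta\|_1=O(\delta^{3/2})$;
\item[(c)] if $D\ge2$, the corrected $(m,D)$-sampler gives $\|\beta\|_1=O\big((1+e^\tau/D)\,\delta^2\big)$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} combines Theorems~\ref{thm:lower}--\ref{thm:upper}. In the worst case, the best way to spend a budget $M$ on i.i.d.\ negatives is, up to a constant, to use no input-dependent features at all. Coordinating the draws then reduces the budget needed for $\|\beta\|_1\le\epsilon$ from $e^\tau/\epsilon$ to $e^\tau/\epsilon^{2/3}$, still without such features.

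\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Samplers & $\Delta$ & $\|\beta\|_{\rm emb}$ & $\|\beta\|_1$\\
\midrule
i.i.d., best choice of $(m,D)$ with $mD=M$ & -- & $\Theta(\delta)$ & $\Theta(\delta)$\\
all, $D=1$ & $\Theta(\delta^2)$ & $\Theta(\delta^2)$ & $\Theta(\delta^{3/2})$\\
all, $D\ge2$ & $\Theta(\delta^2)$ & $\Theta(\delta^2)$ & $\Omega(\delta^2)$, $O((1+e^\tau/D)\delta^2)$\\
\bottomrule
\end{tabular}
\caption{\small Minimax bias for $\delta=e^\tau/(mD)\le1$: the worst model, then the best sampler, then the worst input. Models have arbitrary $n$, $d$ and offsets. The $\Delta$ column and the $\delta^{3/2}$ entry also hold for plain models.}
\label{tab}
\end{table}

\begin{remark}
At fixed $\tau$ and large $m$, two features give a smaller worst-case $\|\beta\|_1$ than any design of size $2m$. So the comparison in Theorem~\ref{thm:reduce} cannot be extended to $\|\beta\|_1$. The last entry of Table~\ref{tab} is tight when $\tau$ is bounded or $D\ge e^\tau$. For $2\le D\ll e^\tau$, its dependence on $\tau$ remains open.
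\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} shows that the lower bounds cannot be raised; it is not a claim about training time. Computing $\pi$ involves all the classes, and the features of the corrected sampler depend on the partition function. Conversely, the lower bounds concern samplers of the form \eqref{eq:q}. They do not cover adaptive searches, rejection steps, or trees that clip negative kernel estimates.
\end{remark}

{\small
\begin{thebibliography}{99}
\bibitem{BS08} Y.~Bengio and J.-S.~Sen\'ecal. Adaptive importance sampling to accelerate training of a neural probabilistic language model. \emph{IEEE Trans.\ Neural Networks}, 2008.
\bibitem{BR18} G.~Blanc and S.~Rendle. Adaptive sampled softmax with kernel based sampling. \emph{ICML}, 2018.
\bibitem{RCY19} A.~S.~Rawat, J.~Chen, F.~Yu, A.~T.~Suresh and S.~Kumar. Sampled softmax with random Fourier features. \emph{NeurIPS}, 2019. arXiv:1907.10747.
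\bibitem{RR07} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\bibitem{APSS17} S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso and A.~M.~Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statistical Science}, 2017.
\bibitem{PLC26} Y.~Pu, D.~Lian and E.~Chen. Is softmax loss all you need? A principled analysis of softmax-family loss. arXiv:2601.22745, 2026.
\bibitem{CST22} G.~Cardoso, S.~Samsonov, A.~Thin, E.~Moulines and J.~Olsson. BR-SNIS: bias reduced self-normalized importance sampling. \emph{NeurIPS}, 2022.
\bibitem{LAK26} E.~Liberty, A.~Andoni and E.~Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
\bibitem{Coh26} O.~I.~Cohen. Query-oblivious coresets for softmax attention: improved bounds and efficient constructions. arXiv:2609.06327, 2026.
\bibitem{CFI26} J.~Y.~Chen, Y.~Feng, P.~Indyk, M.~Kapralov, E.~Kochetkova and B.~Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
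\bibitem{Fre21} P.~E.~Frenkel. Classical simulations of communication channels. arXiv:2101.10985, 2021.
\bibitem{DBT17} M.~Dall'Arno, S.~Brandsen, A.~Tosini, F.~Buscemi and V.~Vedral. No-hypersignaling principle. \emph{Phys.\ Rev.\ Lett.} 119, 020401, 2017.
\bibitem{DT04} J.-C.~Deville and Y.~Till\'e. Efficient balanced sampling: the cube method. \emph{Biometrika}, 2004.
\bibitem{BDGL19} N.~Bansal, D.~Dadush, S.~Garg and S.~Lovett. The Gram--Schmidt walk: a cure for the Banaszczyk blues. \emph{Theory of Computing}, 2019.
\bibitem{PT20} J.~M.~Phillips and W.~M.~Tai. Near-optimal coresets of kernel density estimates. \emph{Discrete Comput.\ Geom.}, 2020.
\bibitem{DM24} R.~Dwivedi and L.~Mackey. Kernel thinning. \emph{JMLR}, 2024.
\end{thebibliography}}

\appendix

\section{Proofs of Theorem~\ref{thm:reduce} and Corollary~\ref{cor:chi}}\label{app:reduce}

We use the following notation in all the appendices. Let $\rho=1-p_t$. For a function $f$ on $\Nt$, let $r(f)=\sum_{i\in\Nt}r_if_i$ and $\rh(f)=\sum_{i\in\Nt}\xi_ir_if_i$. Then $Y=Z'/Z=p_t+\rho\,\rh(1)$ has mean one. Since $1/y-1\ge-\log y$,
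\begin{equation}\label{eq:basic}
\Delta=\E[-\log Y],\qquad \beta_t=p_t\big(\E[1/Y]-1\big)\ge p_t\Delta .
\end{equation}
We also write $\Psi(y)=y-1-\log y\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Fix $\omega$ and $j$, and drop $j$ from the notation. Start with $\lambda_i=1$ if $q(i\mid\bh)>0$ for some $\bh$, and $\lambda_i=0$ otherwise. Classes of the second kind have $u_i=0$. We maintain
\begin{equation}\label{eq:inv}
\lambda\ge0,\qquad \sum_i\lambda_i\,q(i\mid\bh)=1\quad\text{for all }\bh .
\end{equation}
Suppose $\lambda$ has more than $D$ nonzero entries. Then some $y\ne0$, supported on them, satisfies $\sum_iy_i\psi_i=0$. Hence $\sum_iy_iq(i\mid\bh)=0$ for all $\bh$. Each class in the support has positive probability at some input, so $y$ has entries of both signs. Thus $\{s:\lambda+sy\ge0\}$ is a bounded interval with $0$ in its interior. Choose one of its two endpoints $s$ at random, with $\E s=0$, and replace $\lambda$ by $\lambda+sy$. This preserves \eqref{eq:inv} and the mean of $\lambda$, and shrinks the support. After at most $n$ steps, the support has size at most $D$.

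Do this independently for each $j$, obtaining $\lambda_1,\dots,\lambda_m$. Put $\bar\xi_t=1$ and $\bar\xi_i=\sum_ju_{ji}\lambda_{ji}$ for $i\in\Nt$. This is a design of size $mD$.

Given $\bh$, $\omega$ and the $\lambda_j$, draw the $s_j$ independently with $\Pr(s_j=i)=\lambda_{ji}q_j(i\mid\bh)$. These are probability distributions by \eqref{eq:inv}. Given $\omega$ alone, the $s_j$ are independent with laws $q_j(\cdot\mid\bh)$, so the resulting $\xi$ has the sampler's law. Moreover,
\[
\E[\xi_i\mid\omega,\lambda_1,\dots,\lambda_m]=\sum_ju_{ji}\lambda_{ji}=\bar\xi_i .
\]
The last claim follows from \eqref{eq:basic} and Jensen's inequality, because $Y^2$, $-\log Y$ and $1/Y$ are convex in $\xi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chi}]
For the sampler, $\Var\rh(1)=\chi^2/m$, and $\Var\rh(v)\le(1+\chi^2)/m$ whenever $\|v\|_\infty\le1$. Conditional expectation does not increase these variances. Lemma~\ref{lem:ratio}(b), applied to the design, gives $\|\beta\|_1\le(\chi\sqrt{1+\chi^2}+3\chi^2)/m\le(\chi+4\chi^2)/m$.
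\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\textbf{The model.}
Let $A=e^{\tau-1}$ and $L=\lceil A/1200\rceil$. Let $k$ be the least even integer that is at least $\max\{100,8M/L\}$, and let $\varepsilon=k^{-1/2}$. Then $k=O(1/\delta)$ and $kL=O(M)$.

We need unit vectors $\ba_1,\dots,\ba_L$ in dimension $d_0=\lceil\tau^2\rceil$ such that the numbers $A_{ll'}=\exp((\tau-1)\ba_l^T\ba_{l'})$ satisfy
\begin{equation}\label{eq:centers}
\sum_{l'\ne l}A_{ll'}\le A/100\quad\text{for every }l .
\end{equation}
This is trivial for $L=1$. Otherwise, draw $2L$ vectors uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. For $l\ne l'$ we have $\E A_{ll'}=\cosh((\tau-1)/d_0)^{d_0}\le e^{1/2}<2$. So for some outcome, the off-diagonal row sums average at most $2(2L-1)$. Keep the $L$ vectors with the smallest sums. Each of these sums is at most $4(2L-1)\le12(L-1)\le A/100$.

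The negatives are indexed by $(l,i)\in[L]\times[k]$. The inputs that we use are indexed by $l\in[L]$ and by $\sigma\in\{\pm1\}^k$ with $\sum_i\sigma_i=0$. Set
\[
\bc_{l,i}=\Big(\sqrt{1-\tfrac1\tau}\,\ba_l,\ \tfrac{\be_i}{\sqrt\tau},\ 0\Big),\qquad
\bh_{l,\sigma}=\Big(\sqrt{1-\tfrac1\tau}\,\ba_l,\ \tfrac{\varepsilon\sigma}{\sqrt\tau},\ 0\Big),\qquad
\bc_t=(0,0,1).
\]
The negatives have no offsets, so at $\bh_{l,\sigma}$ the class $(l',i)$ has exponentiated logit $A_{ll'}e^{\varepsilon\sigma_i}$. The true class has exponentiated logit $B=e^{b_t}$. We take $B=1$ for parts (a) and (b), and $B=kA$ for part (c).

\medskip\noindent\textbf{Mirror inputs.}
Fix a design $\xi$ of size $M$. Choose $l$ and $\sigma$ uniformly, independently of each other and of $\xi$. Define
\[
x_i=\sum_{l'}A_{ll'}\xi_{l',i},\qquad I=A\sum_i\xi_{l,i},\qquad J=\|x\|_1-I .
\]
Thus $I$ and $J$ are the sampled masses inside and outside cluster $l$. We have
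\begin{equation}\label{eq:mirror}
Z'(\bh_{l,\pm\sigma})=\bar Z\,(1\pm W),\qquad \bar Z=B+\|x\|_1\cosh\varepsilon,\qquad W=\frac{(\sigma^Tx)\sinh\varepsilon}{\bar Z}.
\end{equation}
Because $\sigma$ is balanced, the true partition function does not depend on $\sigma$. It equals
\[
Z_l=\E[\bar Z\mid l]=B+k\cosh\varepsilon\sum_{l'}A_{ll'} .
\]
Averaging over $\pm\sigma$ in \eqref{eq:mirror} gives
\begin{equation}\label{eq:lossW}
\E_{l,\sigma}\Delta=\E\Psi(\bar Z/Z_l)-\tfrac12\E\log(1-W^2)\ \ge\ \E\Psi(\bar Z/Z_l)+\tfrac12\E W^2 .
\end{equation}

For the gradient at $\bh_{l,\sigma}$, use the test vector with $v_{l',i}=e^{-2\varepsilon\sigma_i}-1$ and $v_t=0$. It has $\|v\|_\infty\le3\varepsilon$. Multiplying the exponentiated logits by $1+v$ turns them into those of the mirror input. Hence $v^Tp=0$ and $v^Tp'=(1-W)/(1+W)-1$. The average of the latter over $\pm\sigma$ is $2W^2/(1-W^2)$. Therefore
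\begin{equation}\label{eq:gradW}
\E_{l,\sigma}\|\beta\|_1\ \ge\ \frac{2}{3\varepsilon}\,\E W^2 .
\end{equation}

Let $G$ be the event, determined by $l$ and $\xi$, that at most $k/2$ of the weights $\xi_{l,1},\dots,\xi_{l,k}$ are nonzero, $J\le I/5$, and $B\le4I$.

\medskip\noindent\textbf{Case 1: $\Pr(G)\ge1/4$.}
On $G$, some $k/2$ coordinates of $x$ have total at most $J\le\|x\|_1/6$. Let $\bar x=\|x\|_1/k$. Using $\E\sigma_i\sigma_{i'}=-1/(k-1)$ for $i\ne i'$, and then Cauchy--Schwarz on those coordinates,
\[
\E_\sigma(\sigma^Tx)^2=\frac{k}{k-1}\sum_i(x_i-\bar x)^2\ge\frac2k\Big(\frac12-\frac16\Big)^2\|x\|_1^2=\frac{2\|x\|_1^2}{9k}.
\]
Also $\bar Z\le6\|x\|_1$ on $G$, and $\sinh^2\varepsilon\ge1/k$. So $\E_\sigma W^2\ge1/(162k^2)$ on $G$. By \eqref{eq:lossW} and \eqref{eq:gradW}, the average of $\Delta$ is $\Omega(k^{-2})$ and the average of $\|\beta\|_1$ is $\Omega(k^{-3/2})$.

\medskip\noindent\textbf{Case 2: $\Pr(G)<1/4$.}
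The sparsity condition in $G$ fails with probability at most $2M/(kL)\le1/4$. So the event $F=\{J>I/5\text{ or }B>4I\}$ has probability at least $1/2$.

By \eqref{eq:centers}, $\E J\le kA/100$, and hence $\Pr(J>kA/20)\le1/5$. With probability at least $3/10$, both $F$ and $J\le kA/20$ hold. In that event $I\le\max\{5J,B/4\}\le kA/4$, so $\|x\|_1\le0.3\,kA$. As $B\le kA$,
\[
\frac{\bar Z}{Z_l}\le\frac{B+0.3\,kA\cosh\varepsilon}{B+kA\cosh\varepsilon}\le0.65 .
\]
By \eqref{eq:lossW}, the average of $\Delta$ is $\Omega(1)$.

Now let $B=1$. On $F$ we have $I<5(J+B)$. So $p'$ gives mass at least $1/(1+5e^{2\varepsilon})\ge1/8$ to the classes outside cluster $l$, including $t$. The mass that $p$ gives them is at most $1/(kA)+1/100\le1/50$. Hence the average of $\|\beta\|_1$ is at least $1/16-1/50$.

\medskip\noindent\textbf{Conclusion.}
The two cases prove (b). They also show, for either value of $B$, that every design of size $M$ has $\Delta=\Omega(\delta^2)$ at some $\bh_{l,\sigma}$. Theorem~\ref{thm:reduce} extends this to all $(m,D)$-samplers with $mD\le M$, which proves (a). For $B=kA$, \eqref{eq:centers} gives $p_t\ge1/3$ at all these inputs, and (c) follows from \eqref{eq:basic}. \qed

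\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

Let $\Lambda=e^\tau$, $N=4\lceil\max\{\Lambda,D\}\rceil$ and $Z_0=N+\Lambda-1$, so that $N\le Z_0\le5N/4$. Take negatives $\be_1,\dots,\be_N$ without offsets, $\bc_t=\be_{N+1}$, and $b_t=\log Z_0$. At the input $\be_i$, $i\le N$, we have $p_t=1/2$. The distribution $r$ is row $i$ of the matrix
\[
P_{ik}=\big(1+(\Lambda-1)\mathbf 1[i=k]\big)/Z_0 .
\]
Condition on the seed, and let $Q_{ik}=q(k\mid\be_i)$ for $i,k\le N$. This matrix has positive entries, row sums at most one, and rank at most $D$.

\medskip\noindent\textbf{From bias to a divergence.}
At the input $\be_i$, write $Y=1+\sum_{j\le m}X_j$. Here the $X_j$ are independent copies of $X=\rho(w-1)/m$, where $w=P_{is}/Q_{is}$ for a draw $s\ne t$, and $w=0$ for $s=t$. Note that $\E X=0$ and $X\ge-\rho>-1$. By Bernoulli's inequality,
\begin{align*}
\E[1/Y]-1&=\int_0^\infty e^{-z}\big((\E e^{-zX})^m-1\big)\,dz\ \ge\ m\int_0^\infty e^{-z}\big(\E e^{-zX}-1\big)\,dz\\
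&=m\,\E\frac{X^2}{1+X}\ \ge\ \rho^2\,\E\frac{(w-1)^2}{m+w}.
\end{align*}
By \eqref{eq:basic}, the average of $\beta_t$ over the $N$ inputs is at least
\begin{equation}\label{eq:S}
p_t\rho^2\,\frac SN,\qquad\text{where }S=\sum_{i,k}\frac{(P_{ik}-Q_{ik})^2}{mQ_{ik}+P_{ik}} .
\end{equation}

\noindent\textbf{Using the rank.}
Let $\Pi$ be the orthogonal projection onto the span of the rows of $Q$ and the all-ones vector, and let $T=\mathrm{Id}-\Pi$. Then $\tr\Pi\le D+1\le N/2$ and $QT=0$. Since $\Lambda\ge e$,
\[
\sum_{i,k}(P_{ik}-Q_{ik})T_{ik}=\frac{(\Lambda-1)\tr T}{Z_0}\ge\frac\Lambda4,
\qquad
\sum_{i,k}P_{ik}T_{ik}^2\le\frac{\Lambda\tr T}{Z_0}\le\Lambda .
\]
With $V=\sum_{i,k}Q_{ik}T_{ik}^2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
\Lambda^2/16\le S\,(mV+\Lambda).
\end{equation}

Suppose $D\le\Lambda$. The eigenvalues of $Q$ have modulus at most one, so $\tr Q\le D$. For $k\ne i$ we have $T_{ik}^2=\Pi_{ik}^2\le\Pi_{ii}$. Hence $V\le\tr Q+\tr\Pi\le3D$. As $\Lambda\le mD$, \eqref{eq:CS} gives $S\ge\Lambda^2/(64mD)$. Since $N\le8\Lambda$, we get $S/N=\Omega(\delta)$.

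Suppose $D>\Lambda$. Entry by entry,
\[
Q_{ik}\le2P_{ik}+2\big(\sqrt{Q_{ik}}-\sqrt{P_{ik}}\big)^2\le2P_{ik}+2m\,\frac{(P_{ik}-Q_{ik})^2}{mQ_{ik}+P_{ik}} .
\]
As $|T_{ik}|\le1$, this gives $V\le2\Lambda+2mS$. Then \eqref{eq:CS} implies $\Lambda^2/16\le mS(3\Lambda+2mS)$, so $mS\ge\Lambda/50$. Since $N=4D$, again $S/N=\Omega(\delta)$.

These bounds hold for every seed. Averaging \eqref{eq:S} over the seed proves the first claim.

For the second claim, set $b_t=0$ and pair the input $\be_i$ with the choice $\bc_t=\be_i$. For $D\le\Lambda$ this gives $p_t=\Lambda/(Z_0+\Lambda)\in[1/10,1/2]$. By assumption, $\bc_t$ affects row $i$ of $Q$ only through its normalization. So $Q$ still has rank at most $D$, and the same argument applies. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Let $\bar\bc=\sum_i\pi_i\bc_i$. The optimality condition in \eqref{eq:anchor} is $\bh_0=-\bar\bc$. Put $\bx=\bh-\bh_0=\bh+\bar\bc$. The function $\log w_i$ equals $\tau\bx^T\bc_i$ plus a constant, and its mean under $\pi$ is $-\kappa$. Hence
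\begin{equation}\label{eq:logw}
\log w_i=\tau\,\bx^T(\bc_i-\bar\bc)-\kappa,\qquad\|\bx\|\le2 .
\end{equation}
The map $\Phi(\bx)=\bigoplus_{j\ge0}\sqrt{\tau^j/j!}\;\bx^{\otimes j}$ satisfies $\langle\Phi(\bx),\Phi(\bc)\rangle=e^{\tau\bx^T\bc}$. Take $\bz_i=e^{-\tau/2}\Phi(\bc_i)$ and $\ba=e^{\tau/2-\tau\bx^T\bar\bc-\kappa}\,\Phi(\bx)$. Then $w_i=\langle\ba,\bz_i\rangle$. Since $\bx-\bar\bc=\bh$ is a unit vector,
\[
\log\|\ba\|=\tfrac\tau2\big(1+\|\bx-\bar\bc\|^2-\|\bar\bc\|^2\big)-\kappa\le\tau-\kappa .\qedhere
\]
\end{proof}

\noindent\textbf{Part (a).}
For $\|v\|_\infty\le1$, we have $\Var\rh(v)\le\sum_i\pi_iw_i^2/M\le\delta$. Now apply Lemma~\ref{lem:ratio}(b).

\medskip\noindent\textbf{Part (b).}
From here on, $\xi$, $\rh$ and $Y$ refer to the pool design. Let $\mu_\ell=w_{i_\ell}/M$, so that $\rh(f)=\sum_\ell\mu_\ell f_{i_\ell}$. For a group $G$, let $\mu_G=\sum_{\ell\in G}\mu_\ell$. The basic sampler picks $\ell\in G$ with probability $\mu_\ell/\mu_G$, and the chosen class contributes exactly $\rho\mu_G$ to $Z'/Z$. Thus the sampler has the same $Z'$ as the pool design, and the same expected $p'$ given the pool. It suffices to bound the bias of the pool design.

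Apply Lemma~\ref{lem:halve} to the vectors $\by_i$ of Section~\ref{sec:samplers}, which have norm $2$. In its notation, $\rh(f)-r(f)=\err(wf)$. Together with Lemma~\ref{lem:anchor}, this gives
\begin{align}
\|\rh(1)-1\|_{L^4}&=O(\delta e^{-\kappa}),\label{eq:v1}\\
\Var\rh(f)&=O\big(\delta\,r(f^2)\big)&&\text{for all }f,\label{eq:v2}\\
\Var\rh(f)&=O(\delta^2)&&\text{if }\|f\|_2\le1,\text{ or if }f_i=\mathbf g^T\bc_i\text{ with }\|\mathbf g\|\le1 .\label{eq:v3}
\end{align}
For \eqref{eq:v2} we used $\pi_iw_i^2\le e^\tau r_i$. For \eqref{eq:v3}, write $w_if_i$ as $\langle\sum_kw_kf_k\be_k,\be_i\rangle$ or as $\langle\ba\otimes\mathbf g,\bz_i\otimes\bc_i\rangle$. In both cases the first vector has norm at most $e^\tau$.

By Lemma~\ref{lem:ratio}(b) and \eqref{eq:v1}, for $\|v\|_\infty\le1$,
\begin{equation}\label{eq:lead}
v^T\beta=-\rho^2\Cov\big(\rh(v),\rh(1)\big)+O(\delta^2).
\end{equation}
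Cauchy--Schwarz with \eqref{eq:v2} gives $\|\beta\|_1=O(\delta^{3/2})$. With \eqref{eq:v3} it gives $\|\beta\|_{\rm emb}=O(\delta^2)$.

For the loss, concavity of the logarithm gives $-\log Y\le-\rho\log\rh(1)$. Hence $\Delta\le\E\Psi(\rh(1))$. For $y\ge1/2$ we have $\Psi(y)\le2(y-1)^2$, so this range contributes $O(\delta^2)$. By \eqref{eq:v1}, the event $\rh(1)<1/2$ has probability $O(\delta^4e^{-4\kappa})$. On it, Jensen's inequality and \eqref{eq:logw} give
\[
\Psi(\rh(1))\le-\log\rh(1)\le-\frac1M\sum_\ell\log w_{i_\ell}=\kappa-\err(i\mapsto\tau\bx^T\bc_i).
\]
By Lemma~\ref{lem:halve}, the right side has $L^2$ norm at most $\kappa+O(\tau/M)=\kappa+O(1)$. By Cauchy--Schwarz, this event contributes $O(\delta^2e^{-2\kappa}(\kappa+1))=O(\delta^2)$.

\medskip\noindent\textbf{Part (c): the corrected sampler.}
Two given positions share a group with probability $\alpha=(D-1)/(M-1)\ge D/(2M)$. Let
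\[
\zeta=\delta^2+\delta^3/\alpha\le(1+2e^\tau/D)\,\delta^2 .
\]
Fix $\bh$, and define the deterministic numbers $\gamma_i=\Cov(\xi_i,\rh(1))$. Then $r(\gamma f)=\Cov(\rh(f),\rh(1))$ for every $f$. Taking $f=1$ and then $f=\gamma$, and using \eqref{eq:v1} and \eqref{eq:v2}, we get $r(\gamma)=O(\delta^2)$ and $r(\gamma^2)=O(\delta^3)$. From now on, let $f$ be $\gamma$ clipped to $[-\alpha/4,\alpha/4]$. Since $|f-\gamma|\le4\gamma^2/\alpha$,
\begin{equation}\label{eq:clip}
r(|f-\gamma|)=O(\zeta),\qquad r(f)=O(\zeta),\qquad r(f^2)=O(\delta^3).
\end{equation}
Put $g=f/\alpha$, and for $\ell\in G$ let
\[
\eta_\ell=g_{i_\ell}-\frac1{\mu_G}\sum_{\ell'\in G}\mu_{\ell'}g_{i_{\ell'}} .
\]
Then $|\eta_\ell|\le1/2$ and $\sum_{\ell\in G}\mu_\ell\eta_\ell=0$. The corrected sampler picks $\ell\in G$ with probability $\mu_\ell(1+\eta_\ell)/\mu_G$. The chosen class contributes $\rho\mu_G/(1+\eta_\ell)$ to $Z'/Z$. Repeated classes within a group have the same $\mu_\ell$ and $\eta_\ell$, so merging them does not change this contribution.

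Let $\|v\|_\infty\le1$. The entries of a bias vector sum to zero, so at the cost of a factor $2$ we may assume $v_t=0$. Let $Y^*$ be the corrected sampler's value of $Z'/Z$, and write its value of $v^Tp'$ as $V^*/Y^*$. Given the seed, $Y^*$ and $V^*$ have means $Y$ and $V=\rho\,\rh(v)$. Define
\[
H(v)=\sum_G\mu_G\sum_{\ell\in G}\mu_\ell\eta_\ell v_{i_\ell}=\sum_G\sum_{\ell,\ell'\in G}\mu_\ell\mu_{\ell'}(g_{i_\ell}-g_{i_{\ell'}})v_{i_\ell},
\]
and note that $H(g)=\sum_G\mu_G\sum_{\ell\in G}\mu_\ell\eta_\ell^2$. The groups are sampled independently. So, given the seed,
\begin{align*}
\Var(Y^*)&=\rho^2\sum_G\mu_G\sum_{\ell\in G}\frac{\mu_\ell\eta_\ell^2}{1+\eta_\ell}\le2\rho^2H(g),\\
\Cov(V^*,Y^*)&=-\rho^2\sum_G\mu_G\sum_{\ell\in G}\frac{\mu_\ell\eta_\ell v_{i_\ell}}{1+\eta_\ell}=-\rho^2H(v)+O\big(\rho^2H(g)\big).
\end{align*}
Apply Lemma~\ref{lem:ratio}(a), given the seed, to the pair $(V^*-VY^*/Y)/Y$ and $Y^*/Y$, with $a=2$. We obtain
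\[
\E[V^*/Y^*\mid\omega]=\frac VY+\frac{\rho^2}{Y^2}\big(H(v)+O(H(g))\big).
\]
The average of $H(v)$ over the partition is $\rh(1)\rh(fv)-\rh(f)\rh(v)$. The average of $H(g)$ is at most $\rh(1)\rh(f^2)/\alpha$. Let $R=\rho\,\rh/Y$, which is a positive measure of mass at most one. Then
\begin{equation}\label{eq:corr}
\E[V^*/Y^*\mid\text{pool}]-V/Y=R(1)R(fv)-R(f)R(v)+O\big(R(f^2)/\alpha\big).
\end{equation}

All three terms on the right are always $O(1)$. So the event $|\rh(1)-1|>1/2$ contributes $O(\delta^2)$ to their expectations. On the complementary event, $Y\in[1/2,3/2]$, and we treat the terms as follows, using \eqref{eq:v1}, \eqref{eq:v2} and \eqref{eq:clip}.
\begin{itemize}
\item The third term is $O(\rh(f^2)/\alpha)$, whose mean is $O(\delta^3/\alpha)$.
\item The second term is at most $2|\rh(f)|$ in absolute value, and
\[
\E|\rh(f)|\le|r(f)|+O\big(\sqrt{\delta\,r(f^2)}\big)=O(\zeta).
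\]
\item The first term, multiplied by the indicator of this event, differs from $\rho^2\rh(fv)$ everywhere by $O(|\rh(fv)|\,|\rh(1)-1|)$. Since $\|\rh(fv)\|_{L^2}=O(\delta^{3/2})$, this difference has mean $O(\delta^{5/2})$.
\end{itemize}
The expectation of \eqref{eq:corr} is therefore $\rho^2r(fv)+O(\zeta)=\rho^2r(\gamma v)+O(\zeta)$. By \eqref{eq:lead}, $\E[V/Y]-v^Tp=-\rho^2r(\gamma v)+O(\delta^2)$. The two leading terms cancel, so $\E[V^*/Y^*]-v^Tp=O(\zeta)$ uniformly in $v$. \qed

\section{Toolbox}

\begin{lemma}\label{lem:ratio}
(a) If $Y>0$ has mean one and finite variance, $\E U=0$, and $|U|\le aY$, then
\[
|\E[U/Y]+\Cov(U,Y)|\le a\Var(Y).
\]
(b) For any weights with $\E\xi_i=1$, $\xi_t=1$ and $\Var\rh(1)<\infty$, and any $v$ with $\|v\|_\infty\le1$,
\[
\big|v^T\beta+\rho^2\Cov(\rh(v),\rh(1))\big|\le3\Var\rh(1).
\]
\end{lemma}
\begin{proof}
Part (a) follows from the identity $U/Y=U-U(Y-1)+(U/Y)(Y-1)^2$. For (b), take $Y=Z'/Z$ and $U=\sum_i\xi_ip_iv_i-(v^Tp)Y$. Then $\E U=0$, $|U|\le2Y$ and $\E[U/Y]=v^T\beta$. Finally, $\Cov(U,Y)=\rho^2\Cov(\rh(v),\rh(1))-(v^Tp)\Var(Y)$, and $\Var(Y)\le\Var\rh(1)$.
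\end{proof}

\begin{lemma}\label{lem:halve}
Let $\pi$ be a distribution on a finite set, let the $\by_i$ be vectors of norm at most $2$ in a Hilbert space, and let $M\ge1$. There is a random sequence $i_1,\dots,i_M$ such that $\err(f)=\frac1M\sum_\ell f_{i_\ell}-\sum_i\pi_if_i$ satisfies, for every $f$,
\[
\E\err(f)=0,\qquad \E\err(f)^2=O\Big(\frac1M\sum_i\pi_if_i^2\Big).
\]
If $f_i=\langle\ba,\by_i\rangle$, then also $\|\err(f)\|_{L^4}=O(\|\ba\|/M)$.
\end{lemma}
\begin{proof}
We use the following theorem of Bansal, Dadush, Garg and Lovett~\cite{BDGL19}. For vectors $\mathbf v_1,\dots,\mathbf v_k$ of Euclidean norm at most one, there are random signs $\sigma_j$ such that
\[
\E\exp\Big\langle\ba,\sum_j\sigma_j\mathbf v_j\Big\rangle\le\exp(20\|\ba\|^2)\quad\text{for all }\ba .
\]
In particular, $\langle\ba,\sum_j\sigma_j\mathbf v_j\rangle$ has mean zero and $L^4$ norm $O(\|\ba\|)$.

Start with $2^sM$ independent draws from $\pi$, where $2^s\ge M$. Their average satisfies the claimed bounds, by the usual moment estimates for independent sums. To halve a sequence $i_1,\dots,i_{2k}$, apply the theorem to $\mathbf v_j=(\by_{i_{2j-1}}-\by_{i_{2j}},\ \be_j)/5$. Keep $i_{2j-1}$ if $\sigma_j=1$, and keep $i_{2j}$ otherwise. The average of $f$ changes by
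\[
\frac1{2k}\sum_{j\le k}\sigma_j\,(f_{i_{2j-1}}-f_{i_{2j}}).
\]
Testing against the second block of the $\mathbf v_j$ shows that this change has conditional mean zero, and conditional second moment $O(k^{-2}\sum_{\ell\le2k}f_{i_\ell}^2)$. So all averages remain unbiased, including that of $f^2$. The change therefore has $L^2$ norm $O((\sum_i\pi_if_i^2/k)^{1/2})$. For $f_i=\langle\ba,\by_i\rangle$, testing against the first block bounds its $L^4$ norm by $O(\|\ba\|/k)$. Summing these bounds over $k=M,2M,\dots,2^{s-1}M$ completes the proof.
\end{proof}

\end{document}
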